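\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pro{\mathbb{P}}
\DeclareMathOperator\FDR{FDR}
\DeclareMathOperator\Pwr{Power}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\widehat{\mathcal{H}}_1}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pe}{P_i^{\mathsf{e}}}
\newcommand{\Pm}{P_i^{\mathsf{m}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{con}{Condition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{\textbf{A Short Proof of the FDR and Power Guarantees\\ for Network Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toyoda and Uematsu (2024) select the edges of a network from binary time series by applying the Benjamini--Hochberg procedure to two kinds of $p$-variables, one built from bets and one from a binomial tail. Their main result is that the false discovery rate (FDR) is controlled under arbitrary dependence and that the power tends to one. We give a short, self-contained proof based on two lemmas. A single induction shows that the binomial $p$-variable is valid and reduces its power to that of a constant bet. A single integral bounds the wealth of any capped betting strategy on every sample path. All the power statements then follow from one finite-sample inequality. We also show by examples that two assumptions used implicitly in the original proofs cannot be dropped.
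\end{abstract}
\textbf{Keywords.} Multiple test, False discovery rate control, Power, E-value, Binomial tail.

\section{Introduction}

Large datasets are often searched for relationships before a model for them is available. The findings of such a search are useful only if few of them are false and few true relationships are missed. \citet{TU}, hereafter TU, give guarantees of both kinds for relationships that are recorded as binary time series. They treat each series as a potential edge of a network, and select edges by the procedure of \citet{BH}, called the BH. The input is either the reciprocal of a stopped betting wealth or an inflated binomial tail probability.

The main result of TU has two parts. With either input, the false discovery rate (FDR) is controlled for every sample size, dimension and dependence structure (their Theorems 3 and 4). Under a law of large numbers, the power tends to one (their Theorems 5--7 and Proposition 1). The purpose of this article is to prove all of this by a simpler route.

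TU analyze the power of the two inputs separately. For the wealth, they identify the limit of its growth rate and then study the sign of that limit. For the binomial tail, they use a bound on binomial quantiles \citep{Short} and an estimate of Gaussian quantiles \citep{FS}. Our proof uses the fact that the reciprocal wealth of a constant bet solves Pascal's recursion. Thus the induction that validates the binomial $p$-variable also shows that it is at most this reciprocal, and only the wealth remains to be studied. Writing its logarithm as an integral gives a lower bound whose main term is a square. No growth rate has to be identified and no quantile has to be estimated.

Several earlier works supply the ingredients. Once the inputs are known to be valid, we deduce FDR control by the known short arguments of \citet{WR} and \citet{BY}; see \citet{BR} and, for the form used here, \citet{Wang}. We claim no improvement of that step. The two inequalities in Lemma \ref{lem:tail} are the standard binomial domination, which TU also prove, and the bound of \citet{Chernoff}. Reading a bet as a probability forecast goes back to \citet{Kelly}. The integral in Lemma \ref{lem:wealth} is the representation of the logarithmic score in \citet{Schervish}, and bounding its weight below by $4$ is a classical proof of Pinsker's inequality; see \citet{RWi} for related uses of such integrals. Comparing convergent bets with a constant bet is common to TU and to the literature on plug-in strategies for independent data \citep[Chapter 7]{RW}; \citet{FLR} give a recent account. Our contribution is to combine these tools so that one argument serves all the procedures.

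Sections \ref{sec:pre} and \ref{sec:method} recall the problem and the procedures. Section \ref{sec:theory} states the results and compares the proof with the existing ones, and Section \ref{sec:conc} concludes. The Appendix contains the proofs, which use none of the cited results.

\section{Preliminaries}\label{sec:pre}

\subsection{Connectable networks}

We observe $X_{it}\in\{0,1\}$ for edges $i\in[n]=\{1,\dots,n\}$ and times $t\in[T]$, with an arbitrary joint distribution. Let $\cF_t$ be generated by all observations up to time $t$, and put
\[
\xi_{it}=\E[X_{it}\mid\cF_{t-1}],\qquad S_{it}=\sum_{s=1}^tX_{is},\qquad \bar X_{it}=S_{it}/t,\qquad S_{i0}=\bar X_{i0}=0 .
\]
Fix $\pi\in(0,1)$. The null edges and the \textit{$\pi$-connectable} edges form the sets
\[
\cH_0=\Bigl\{i\in[n]:\max_{t\in[T]}\xi_{it}\le\pi\ \text{a.s.}\Bigr\},\qquad \cH_1=[n]\setminus\cH_0 .
\]

\subsection{FDR and power}

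A selected set $\hH\subset[n]$ is assessed by
\begin{equation}\label{eq:def}
\FDR=\sum_{i\in\cH_0}\E\biggl[\frac{\I\{i\in\hH\}}{|\hH|}\biggr],\qquad
\Pwr=\frac1{|\cH_1|}\sum_{i\in\cH_1}\Pro(i\in\hH).
\end{equation}
Here $0/0=0$, and statements about power presume $\cH_1\ne\emptyset$. A nonnegative random variable $P$ is a \textit{$p$-variable} if $\Pro(P\le a)\le a$ for all $a>0$. A nonnegative random variable with mean at most one is an \textit{$e$-variable} \citep{VW}.

\section{Methodology}\label{sec:method}

\subsection{The BH procedure}

Fix a level $\alpha\in(0,1]$. Given positive inputs $P_1,\dots,P_n$ with order statistics $P_{(k)}$, let $K$ be the largest $k$ with $P_{(k)}\le\alpha k/n$. The BH selects $\hH=\{i:P_i\le P_{(K)}\}$, or nothing if there is no such $k$. (At level zero nothing is selected and the FDR is zero.) We use only two immediate consequences of the definition:
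\begin{equation}\label{eq:BH}
P_i\le\alpha/n\quad\Longrightarrow\quad i\in\hH\quad\Longrightarrow\quad P_i\le\alpha|\hH|/n .
\end{equation}

\subsection{Constructions of p-variables}

The first construction of TU takes any $\cF_{t-1}$-measurable \textit{bets} $\lambda_{it}\in[0,1/\pi)$ and, in the manner of \citet{WSR}, forms the \textit{wealth}
\[
E_{it}=\prod_{s=1}^t\{1+\lambda_{is}(X_{is}-\pi)\},\qquad E_{i0}=1 .
\]
Let $\tau_i=\inf\{t\in[T]:E_{it}\ge n/\alpha\}$, with $\inf\emptyset=\infty$. Put $E_i=E_{i,T\wedge\tau_i}$ and $\Pe=1/E_i$. The BH with $\{\Pe\}$ is called the \textit{e-BH}.

The second construction uses the binomial tail $Q_t(s)=\Pro(\mathrm{Bin}(t,\pi)\ge s)$ and sets $\Pm=Q_T(S_{iT})$. With $h_n=\sum_{k=1}^n1/k$, the BH with $\{h_n\Pm\}$ is called the \textit{BY}.

We describe each bet by its \textit{forecast} $q_{it}=\pi+\pi(1-\pi)\lambda_{it}\in[\pi,1)$. Then
\begin{equation}\label{eq:factor}
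1+\lambda_{it}(X_{it}-\pi)=
\begin{cases}
q_{it}/\pi&\text{if }X_{it}=1,\\
(1-q_{it})/(1-\pi)&\text{if }X_{it}=0.
\end{cases}
\end{equation}

\section{Statistical Theory}\label{sec:theory}

Sections \ref{ssec:p}--\ref{ssec:power} treat validity, FDR control and power in turn. Section \ref{ssec:comp} explains what the proof saves.

\subsection{Theory for the p-variables}\label{ssec:p}

The first lemma bounds the binomial tail from both sides.

\begin{lem}\label{lem:tail}
For $q\in[\pi,1)$, $0\le t\le T$ and $s\in\mathbb Z$,
\[
\Pro(S_{it}\ge s)\ \le\ Q_t(s)\ \le\ \Bigl(\frac{\pi}{q}\Bigr)^{s}\Bigl(\frac{1-\pi}{1-q}\Bigr)^{t-s},
\]
where the first inequality is asserted for $i\in\cH_0$.
\end{lem}

By \eqref{eq:factor}, the second inequality says that, for every edge and on every sample path,
\begin{equation}\label{eq:link}
\Pm\le 1/E_{iT}\quad\text{whenever the bets are constant in }t .
\end{equation}
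The first inequality yields the validity of $\Pm$. The next theorem contains Theorem 2 of TU and the last assertion of their Theorem 1. The rest of that theorem characterizes the betting factors and is not needed for the main result.

\begin{thm}\label{thm:valid}
For $i\in\cH_0$, the variables $E_{i1},\dots,E_{iT}$ and $E_i$ are $e$-variables, and $\Pe$, $\Pm$ and $h_n\Pm$ are $p$-variables.
\end{thm}

\subsection{Theory for the FDR control}

The first part of the main result, Theorems 3 and 4 of TU, needs no further assumption.

\begin{thm}\label{thm:fdr}
For all $n$ and $T$, every joint distribution and every choice of bets, both the e-BH and the BY satisfy $\FDR\le\alpha|\cH_0|/n$.
\end{thm}

\subsection{Theory for the power guarantee}\label{ssec:power}

The second part rests on a deterministic inequality.

\begin{lem}\label{lem:wealth}
Suppose that $q,q_{i1},\dots,q_{iT}\in[\pi,\bar q]$ with $\bar q<1$, and let $\kappa=1/\{\pi(1-\bar q)\}$. Then
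\[
\frac1T\log E_{iT}\ \ge\ 2(q-\pi)^2-\kappa\biggl\{(q-\bar X_{iT})_++\frac1T\sum_{t=1}^T|q_{it}-q|\biggr\}.
\]
\end{lem}

We number the conditions as TU do. Conditions \ref{c:stop}, \ref{c:lln} and \ref{c:bet} concern an edge $i\in\cH_1$.

\begin{con}\label{c:stop}
$\Pro(\tau_i<\infty)\to1$.
\end{con}

\begin{con}\label{c:dim}
$n,T\to\infty$ and $\log n=o(T)$.
\end{con}

\begin{con}\label{c:lln}
$\bar X_{iT}\to\pi_i$ in probability, for a constant $\pi_i\in(\pi,1]$.
\end{con}

\begin{con}\label{c:bet}
The bets $\lambda_{it}$ are bounded by a constant $\bar\lambda_i<1/\pi$ and, as $t\to\infty$, converge in probability to a constant $\lambda_i\in(0,\lambda_i^*]$, where $\lambda_i^*=(\pi_i-\pi)/\{\pi(1-\pi)\}$.
\end{con}

We say that a condition holds \textit{uniformly} if it holds for all connectable edges, its limit is uniform in $i$, and its margins are bounded away from zero. The margins are $\pi_i-\pi$ in Condition \ref{c:lln}, and $\lambda_i$ and $1/\pi-\bar\lambda_i$ in Condition \ref{c:bet}. Uniformity is automatic if $\cH_1$ stays within a fixed finite set.

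This wording makes explicit two assumptions that TU use. The cap $\bar\lambda_i$ is absent from their printed Condition 4, but the proof of their Lemma 1 invokes a cap as part of that condition. Uniformity enters when they pass from limits for single edges to an average over a growing set $\cH_1$. Appendix \ref{app:ex} shows that the power guarantee is false if either assumption is simply omitted.

Parts (a), (b) and (c) below are Theorems 5, 6 and 7 of TU.

\begin{thm}\label{thm:power}
\begin{enumerate}
\item[(a)] If Condition \ref{c:stop} holds uniformly, the e-BH has $\Pwr\to1$.
\item[(b)] Under Condition \ref{c:dim}, an edge that satisfies Conditions \ref{c:lln} and \ref{c:bet} satisfies Condition \ref{c:stop}. If Conditions \ref{c:lln} and \ref{c:bet} hold uniformly, so does Condition \ref{c:stop}.
\item[(c)] Under Condition \ref{c:dim}, an edge that satisfies Condition \ref{c:lln} is selected with probability tending to one, both by the BH with $\{\Pm\}$ and by the BY. If Condition \ref{c:lln} holds uniformly, both have $\Pwr\to1$.
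\end{enumerate}
\end{thm}

Finally, Condition \ref{c:bet} is automatic for the bets that TU recommend. This is their Proposition 1.

\begin{prop}\label{prop:plug}
Fix $\bar\lambda\in(0,1/\pi)$ and let $\lambda_{it}=\min[(\bar X_{i,t-1}-\pi)_+/\{\pi(1-\pi)\},\bar\lambda]$. Then Condition \ref{c:lln} implies Condition \ref{c:bet} with $\lambda_i=\lambda_i^*\wedge\bar\lambda$. If the former holds uniformly, so does the latter.
\end{prop}

\subsection{Comparison}\label{ssec:comp}

We know of no proof of the whole result other than that of TU. It can be shortened with standard tools, by using a coupling for the binomial domination and the inequality of \citet{Hoeffding} in place of the quantile estimates. Even then, the four tasks in Table \ref{tab} need four separate arguments. Here they are settled by two lemmas of a few lines each, and the passage to the limit is made once for all three procedures. The forecast scale also makes Proposition \ref{prop:plug} immediate. The remaining steps, optional stopping and the deduction of FDR control, are common to all three routes.

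\begin{table}[ht]
\centering\small
\caption{Arguments used for each task}\label{tab}
\begin{tabular}{llll}
\toprule
Task & TU & With standard tools & Here\\
\midrule
Validity of $\Pm$ & replacing the summands & coupling & Lemma \ref{lem:tail}\\
Growth of $E_{iT}$ & limit of $T^{-1}\log E_{iT}$ & the same limit & Lemma \ref{lem:wealth}\\
Sign of the growth rate & monotonicity in the bet & concavity in the bet & a square\\
Power of $\Pm$ & two quantile estimates & Hoeffding's inequality & special case, by \eqref{eq:link}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We have reproved the FDR and power guarantees of TU from Pascal's recursion, one integral and the standard FDR arguments. The power of the binomial procedures turns out to be the constant-bet case of the bound for the e-BH. The proof also gives the finite-sample bound \eqref{eq:miss} on the probability of missing an edge.

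Two directions remain. (i) Like TU, we establish power using only the smallest BH threshold $\alpha/n$, so sharper bounds may hold when many edges are connectable. (ii) Both lemmas are proved for binary observations, and weighted edges would require analogues of them.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

\subsection{Proof of Lemma \ref{lem:tail}}

\begin{proof}
Call the left side $G_t(s)$ and the right side $R_t(s)$. The operator $Af(s)=\pi f(s-1)+(1-\pi)f(s)$ preserves order, and
\begin{align*}
G_t(s)&=G_{t-1}(s)+\E\bigl[\xi_{it}\I\{S_{i,t-1}=s-1\}\bigr]\le AG_{t-1}(s),\\
Q_t(s)&=AQ_{t-1}(s),\\
R_t(s)&=qR_t(s)+(1-q)R_t(s)=AR_{t-1}(s).
\end{align*}
Since $q\ge\pi$, we have $G_0(s)=Q_0(s)=\I\{s\le0\}\le R_0(s)$. Both inequalities follow by induction on $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}

\begin{proof}
For any stopping time $\sigma\le T$,
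\[
E_{i\sigma}=1+\sum_{t=1}^T\I\{\sigma\ge t\}E_{i,t-1}\lambda_{it}\,(X_{it}-\pi).
\]
The coefficient of $X_{it}-\pi$ is bounded, nonnegative and $\cF_{t-1}$-measurable, so $\E[E_{i\sigma}]\le1$. Markov's inequality then shows that $\Pe$ is a $p$-variable. For $a\in(0,1)$, let $s$ be the least integer with $Q_T(s)\le a$. Lemma \ref{lem:tail} gives $\Pro(h_n\Pm\le a)\le\Pro(\Pm\le a)=\Pro(S_{iT}\ge s)\le a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fdr}}

\begin{proof}
Fix $i\in\cH_0$, and write $N=|\hH|$ and $D_i=\I\{i\in\hH\}/N$. By \eqref{eq:def}, it suffices to show $\E[D_i]\le\alpha/n$. For the e-BH, \eqref{eq:BH} gives $D_i\le\alpha E_i/n$, and $\E[E_i]\le1$.

For the BY, put $a=\alpha/(nh_n)$. If $i\in\hH$, then $D_i=\sum_{k\ge N}1/\{k(k+1)\}$, and \eqref{eq:BH} gives $\Pm\le a(k\wedge n)$ for every $k\ge N$. Hence
\[
\E[D_i]\le\sum_{k=1}^\infty\frac{\Pro(\Pm\le a(k\wedge n))}{k(k+1)}
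\le\sum_{k=1}^{n-1}\frac a{k+1}+a=ah_n=\frac\alpha n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:wealth}}

\begin{proof}
Let $w(r)=1/\{r(1-r)\}$, so that $4\le w\le\kappa$ on $[\pi,\bar q]$. In both cases of \eqref{eq:factor}, the logarithm of the $t$th factor equals
\[
\int_\pi^{q_{it}}(X_{it}-r)\,w(r)\,dr\ \ge\ \int_\pi^{q}(X_{it}-r)\,w(r)\,dr-\kappa|q_{it}-q| .
\]
Averaging over $t$ replaces $X_{it}$ by $\bar X_{iT}$ in the last integral. For $r\in[\pi,q]$, the new integrand is at least $4(q-r)-\kappa(q-\bar X_{iT})_+$. Integrating, and using $q-\pi\le1$, gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

\begin{proof}
(a) If $\tau_i<\infty$, then $\Pe\le\alpha/n$, so $i\in\hH$ by \eqref{eq:BH}. Now use \eqref{eq:def}.

(b) Let $q_i$ and $\bar q_i$ be the forecasts corresponding to $\lambda_i$ and $\bar\lambda_i$, and let $\kappa_i=1/\{\pi(1-\bar q_i)\}$. Condition \ref{c:bet} gives $\pi<q_i\le\pi_i\wedge\bar q_i$. By Condition \ref{c:dim} and $h_n\le n$, eventually $T(q_i-\pi)^2\ge\log(nh_n/\alpha)$. Whenever this holds, the event $E_{iT}<nh_n/\alpha$ forces the term in braces in Lemma \ref{lem:wealth}, with $q=q_i$, to exceed $(q_i-\pi)^2/\kappa_i$. Markov's inequality and $q_i\le\pi_i$ yield
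\begin{equation}\label{eq:miss}
\Pro\Bigl(E_{iT}<\frac{nh_n}\alpha\Bigr)\le\frac{\kappa_i}{(q_i-\pi)^2}\biggl\{\E|\bar X_{iT}-\pi_i|+\frac1T\sum_{t=1}^T\E|q_{it}-q_i|\biggr\}.
\end{equation}
For $|Z|\le1$ and $\epsilon>0$ we have $\E|Z|\le\epsilon+\Pro(|Z|>\epsilon)$. Thus both expectations tend to zero, and so does the Ces\`aro mean of the second. The right side of \eqref{eq:miss} therefore vanishes in the limit, uniformly in $i$ if the conditions hold uniformly. It remains to note that $E_{iT}\ge nh_n/\alpha$ implies $\tau_i\le T$.

(c) The constant forecasts $q_{it}=(\pi+\pi_i)/2\le(\pi+1)/2$ satisfy Condition \ref{c:bet}, uniformly if Condition \ref{c:lln} holds uniformly. For them, $E_{iT}\ge nh_n/\alpha$ implies $\Pm\le h_n\Pm\le\alpha/n$ by \eqref{eq:link}, so both procedures select $i$. Hence \eqref{eq:miss} bounds the probability that either procedure misses $i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plug}}

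\begin{proof}
Let $\bar q=\pi+\pi(1-\pi)\bar\lambda$. The forecast $q_{it}$ is the point of $[\pi,\bar q]$ nearest to $\bar X_{i,t-1}$. Therefore $|q_{it}-(\pi_i\wedge\bar q)|\le|\bar X_{i,t-1}-\pi_i|$, and $\pi_i\wedge\bar q$ is the forecast of the bet $\lambda_i^*\wedge\bar\lambda$.
\end{proof}

\subsection{The two implicit assumptions}\label{app:ex}

The following examples are not part of the proof. They justify the reading of the conditions in Section \ref{ssec:power}. In both, $\alpha<1$.

\begin{ex}[Uniformity]
Let the $X_{it}$ be independent Bernoulli variables with means $\pi_i=\pi+(1-\pi)2^{-i}$. Take $n=T$ and the bets of Proposition \ref{prop:plug}. Condition \ref{c:dim} holds. Every fixed edge is connectable and satisfies Conditions \ref{c:lln} and \ref{c:bet}, hence also Condition \ref{c:stop}.

In each of the three procedures, the input $P_i$ depends only on the $i$th series, and selection requires $P_i\le\alpha$. The law of that series is within total variation distance $T2^{-i}$ of independent Bernoulli$(\pi)$ trials, under which $P_i$ is a $p$-variable. Thus
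\[
\Pwr\le\alpha+\frac1T\sum_{i=1}^T\min(1,T2^{-i})\to\alpha<1 .
\]

Common margins alone do not suffice either. Take $X_{it}=\I\{t=1\text{ or }t>i\}$ and $n=T^2$, with the same rule for the bets. All edges are connectable, with $\pi_i=1$. Yet for $i\ge T$ we have $\Pe\ge1$ and $\Pm=1-(1-\pi)^T$, so $\Pwr\le1/T$ for large $T$.
\end{ex}

\begin{ex}[The cap]
Let $\pi=1/2$ and $X_{it}=0$ for $i\ge2$. For $k\ge1$, draw $\sigma_k$ independently and uniformly from $\{k^2,\dots,k^2+k\}$. Set $X_{1t}=0$ if $t\in\{\sigma_k,\sigma_k+1\}$ for some $k$, and $X_{1t}=1$ otherwise. Since $\E[X_{1,4}]=2/3$, we have $\cH_1=\{1\}$ for $T\ge4$. Also $\bar X_{1T}\to1$, so $\lambda_1^*=2$.

Bet $\lambda_{1t}=2-2^{1-t}$ immediately after a zero, and $\lambda_{1t}=1$ otherwise. As $\Pro(X_{1t}=0)\le2/\sqrt t$, the bets converge in probability to $1$. Thus Conditions \ref{c:lln} and \ref{c:bet} hold except for the cap.

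Every factor of the wealth is below $2$, and the factor at $t=\sigma_k+1$ is $2^{-t}$. The wealth therefore drops below $1$ in every block $[k^2,(k+1)^2)$. Each $t\le T$ comes at most $4\sqrt T$ steps after such a drop or after time zero, so $E_{1t}\le16^{\sqrt T}$. With $n=\lceil16^{\sqrt T}\rceil$, Condition \ref{c:dim} holds but $\tau_1=\infty$ surely. All other edges have $\Pe\ge1$, so by \eqref{eq:BH} the e-BH selects nothing and $\Pwr=0$.
\end{ex}

\end{document}
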